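# The Sharp Bound on the Redundancy of Minimal Complex-Valued Neural Networks with Threshold Parameters

Claude

*Autonomous unpublished manuscript*

A minimal 3-layered complex-valued neural network with thresholds need not be determined by its function, even up to rotations and exchanges of hidden neurons. This paper determines how large the remaining redundancy can be. If the minimal networks for a function have $n$ hidden neurons and form finitely many equivalence classes, the number of classes is at most $n!$ for $n\le 8$. For $n\ge 9$, it is at most the number of spanning trees of the balanced complete bipartite graph on $n+1$ vertices. The bound is attained for every $n$. When there are infinitely many classes, the same bound holds for the connected components, counted up to rotations and exchanges.

## 1. Introduction

Sussmann [1] proved that a minimal 3-layered real-valued tanh network is determined by its function up to sign changes and exchanges of hidden neurons. Nitta [2] studied the corresponding problem for complex-valued networks with the activation function

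$$\sigma(x+iy)=\tanh x+i\tanh y. \tag{1}$$

Here the sign changes become rotations by multiples of $\pi/2$, and the resulting group has order $2^{2n}n!$ for $n$ hidden neurons. In order to handle thresholds, he excluded networks containing two *nearly rotation-equivalent* neurons. These are neurons whose net inputs, after a rotation, agree in exactly one of the real and imaginary parts.

Kobayashi [3] subsequently showed that thresholds cause an additional, *exceptional* type of reducibility, and proposed a method of minimization. Uniqueness has since been studied for polar activation functions [4] and for deep real-valued networks [5]. Sets of networks with a common function have been described for reducible real-valued tanh networks [6] and for minimal shallow ReLU networks [7].

For the activation function (1), minimization does not restore uniqueness. For example,

$$\sigma(z)+\sigma(z+1+i)=\sigma(z+1)+\sigma(z+i). \tag{2}$$

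The two sides are minimal, and no rotation or exchange relates them. Both even satisfy the constraint of ref. 2 (see Corollary 1). Moreover, the minimal network $\sigma(z+1+ib)-\sigma(z+ib)$ has the same function for every real $b$. It is therefore natural to ask what replaces the number $2^{2n}n!$. *How many separate minimal networks with $n$ hidden neurons can realize one function?* We are not aware of earlier work on this question.

This paper answers it exactly, with no constraint on the hidden neurons. Let

$$T(n)=p^{q-1}q^{p-1},\qquad D(n)=\max\{n!,\ T(n)\}, \tag{3}$$

where $p=\lfloor (n+1)/2\rfloor$ and $q=\lceil (n+1)/2\rceil$. We prove that the minimal networks for a function form at most $2^{2n}n!\,D(n)$ connected components, and that some function has exactly this many minimal networks. The maximum in eqn (3) is $n!$ up to eight hidden neurons and $T(n)$ from nine on. The ratio $T(n)/n!$ grows like $(e/2)^n$, up to a power of $n$.

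The proof turns minimal networks into forests whose components have zero total charge. It then counts them by averaging against an identity which Sugiyama [8,9] found in the study of fixed points of polynomials.

Section 2 sets up the model and its normal form. Section 3 proves the bound, and Section 4 concludes the paper. Three auxiliary proofs are placed in the appendix.

## 2. The Complex-Valued Neural Network

We use the $m$-$n$-$1$ network of ref. 2. Its output for $z\in\mathbf C^m$ is $f(z)=\sigma(\mu(z))$, where

$$\mu(z)=c_0+\sum_{j=1}^n c_j\,\sigma(w_j\cdot z+a_j+ib_j). \tag{4}$$

Here $c_j\in\mathbf C$, $w_j\in\mathbf C^m$, $a_j,b_j\in\mathbf R$, and the product $w\cdot z$ is bilinear. Since $\sigma$ is injective, $f$ determines $\mu$.

We have $\sigma(i\zeta)=i\sigma(\zeta)$. Hence $f$ is unchanged when $w_j$ and $a_j+ib_j$ are multiplied by $i$ and $c_j$ by $-i$. These rotations and the exchanges of hidden neurons generate a group $W_{m,n}$ of order $2^{2n}n!$.

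**Definition 1 (equivalence and minimality)** *Two networks are* equivalent *if they lie in one orbit of $W_{m,n}$. A network is* minimal *if no network with fewer hidden neurons has the same function. The set of minimal networks realizing $f$, regarded as a subset of the parameter space, is denoted by $M(f)$.*

In a minimal network, all $w_j$ and $c_j$ ($j\ge1$) are nonzero, and no two net inputs differ by a factor $\pm1$ or $\pm i$. Otherwise a neuron could be removed. Thus every equivalence class in $M(f)$ has exactly $2^{2n}n!$ elements.

Choose one vector from each set $\{\pm w,\pm iw\}$ with $w\neq0$, and call the chosen vectors *directions*. We let $(1,0,\dots,0)$ be one of them. A network is in *normal form* if every $w_j$ is a direction. Each class of minimal networks has a normal form, unique up to the order of the neurons.

In normal form, eqn (4) reads

$$\mu=c_0+\sum_w\Big[\sum_a\alpha_w(a)\tanh(\mathrm{Re}[w\cdot z]+a)+i\sum_b\beta_w(b)\tanh(\mathrm{Im}[w\cdot z]+b)\Big], \tag{5}$$

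where

$$\alpha_w(a)=\sum_{j:\,w_j=w,\ a_j=a}c_j,\qquad \beta_w(b)=\sum_{j:\,w_j=w,\ b_j=b}c_j. \tag{6}$$

**Lemma 1 (Sussmann [1])** *Let $\varphi_1,\dots,\varphi_r$ be nonconstant real affine functions on a Euclidean space, no two of which agree up to sign. Then $1,\tanh\varphi_1,\dots,\tanh\varphi_r$ are linearly independent.*

These functions are real-valued, so they are also independent over $\mathbf C$. The function $\mathrm{Re}[w\cdot z]$ determines $w$, and $\mathrm{Im}[w\cdot z]=\mathrm{Re}[-iw\cdot z]$. Hence Lemma 1 applies to eqn (5), and two networks in normal form have the same function if and only if they have the same $c_0$, $\alpha_w$ and $\beta_w$.

In particular, a network in normal form is minimal if and only if it solves eqn (6) with the fewest possible neurons in every direction.

## 3. The Redundancy Theorem for the Complex-Valued Neural Network

This section first describes $M(f)$ in terms of forests and then counts the forests.

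Fix a direction $w$ for which $\alpha_w$ and $\beta_w$ are not both zero, and take two disjoint copies of $\mathbf R$. Give a point $a$ of the first copy the *charge* $\alpha_w(a)$, and a point $b$ of the second copy the charge $-\beta_w(b)$. Let $X$ and $Y$ be the finite sets of points with nonzero charge in the two copies, and put $V=X\cup Y$. All other points are called *silent*.

Regard a neuron of direction $w$ as an edge, labelled $c_j$, from $a_j$ in the first copy to $b_j$ in the second. By eqn (6), every connected component of the resulting graph has total charge zero.

**Definition 2 (zero-sum partition)** *A nonempty set $B\subseteq V$ is* zero-sum *if its total charge is zero. Its* type *is $(|B\cap X|,|B\cap Y|)$. It is* mixed *if it meets both $X$ and $Y$, and* pure *otherwise. A* zero-sum partition *is a partition into zero-sum blocks. A zero-sum partition of $V$ is* optimal *if it has the largest possible number of mixed blocks. This number is denoted by $k$.*

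Note that a zero-sum set has at least two points.

**Proposition 1** *The least number of neurons of direction $w$ is $n_w=|V|-k$. The graphs attaining it are exactly those constructed as follows.*

1. *Choose an optimal partition of $V$.*
2. *On each mixed block $B$, choose a spanning tree of the complete bipartite graph between $B\cap X$ and $B\cap Y$.*
3. *Join all points of each pure block to one silent point of the opposite copy, called its center. Different blocks have different centers.*

*Each such graph has exactly one labelling that satisfies eqn (6).*

Proof. Consider a component of a graph satisfying eqn (6), and let $B$ be the set of its vertices in $V$. If $B$ is mixed, the component has at least $|B|-1$ edges, with equality only for a tree on $B$. If $B$ is pure, the component contains a silent point of the opposite copy. It then has at least $|B|$ edges, with equality only for a star as in step 3. If $B$ is empty, it has more than $|B|$ edges. Summing over the components gives at least $|V|-k$ edges, with equality exactly for the listed graphs.

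Conversely, a tree with total charge zero has exactly one labelling satisfying eqn (6), found by removing leaves one at a time. No label of a listed graph is zero, since deleting that edge would contradict the lower bound. □

(Remark) The use of zero-sum partitions is familiar from the problem of clearing debts with the fewest payments [10]. We know ref. 3 only through its abstract, and claim no priority for Proposition 1 or for the two examples in Section 1. The contribution of this paper is Theorem 1.

The complete bipartite graph with parts of sizes $s,t\ge1$ has

$$\tau(s,t)=s^{t-1}t^{s-1}$$

spanning trees [11]. We write $\tau(B)$ for this number when $B$ has type $(s,t)$. If $X$ and $Y$ are both nonempty, let $\mathcal P$ be the set of optimal partitions without pure blocks, and put

$$N_w=\sum_{\pi\in\mathcal P}\ \prod_{B\in\pi}\tau(B). \tag{7}$$

If $X$ or $Y$ is empty, put $N_w=1$.

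**Proposition 2** *Let $n=\sum_w n_w$.*

1. *If no optimal partition, in any direction, has a pure block, then $M(f)$ consists of exactly $\prod_wN_w$ equivalence classes. Otherwise $M(f)$ is infinite.*
2. *In either case, $M(f)$ has at most $2^{2n}n!\prod_wN_w$ connected components.*

Proof. The first statement follows from Proposition 1, because a center can be chosen in infinitely many ways.

For the second, take a minimal network in normal form. The labels at a center sum to zero. We can therefore slide the center along its copy of $\mathbf R$, together with its edges, without changing $f$. The number of neurons is constant, so this path stays in $M(f)$.

If $X$ and $Y$ are nonempty, slide every center to a point of $V$. The final graph has no silent vertex, so it is one of the $N_w$ graphs counted in eqn (7). If $X$ or $Y$ is empty, slide every center to $0$. The final graph is then the star joining $V$ to that point. Doing this in every direction, we join each point of $M(f)$ to a member of one of $\prod_wN_w$ fixed equivalence classes. □

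The difficulty in bounding eqn (7) is that the number of partitions and the number of trees per partition can both be large. Three lemmas are needed to control them together. We write $|\rho|$ for the number of blocks of a partition $\rho$.

**Lemma 2** *There are integers $E(B)\ge0$, one for each zero-sum set $B\subseteq V$, with the following property. Put $E(\rho)=\prod_{B\in\rho}E(B)$. Then, for every zero-sum set $U\subseteq V$,*

$$\sum_{\rho}\frac{E(\rho)}{(|U|-|\rho|)!}=1, \tag{8}$$

*where $\rho$ runs over the zero-sum partitions of $U$.*

Proof. Eqn (8) is a form of Sugiyama's recursion (see ref. 8 and Theorem 2.3 of ref. 9). A short direct proof is given in the appendix. □

Let $I$ be a finite family of disjoint nonempty finite sets. For $J\subseteq I$ and an integer $u\ge1$, put

$$\|J\|=\sum_{S\in J}|S|,\qquad Q_J(u)=(u+\|J\|)_{|J|},\qquad \omega(J,u)=\frac{u}{u+\|J\|},$$

where $(x)_r=x(x-1)\cdots(x-r+1)$ and $(x)_0=1$. Let $\omega'(J,u)$ be $0$ if $J$ is empty, $1$ if $|J|=1$, and $\omega(J,u)$ otherwise.

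**Lemma 3** *For integers $u,v\ge1$,*

$$\sum_{J\subseteq I}\omega'(J,u)Q_J(u)Q_{I\setminus J}(v)\ \le\ \sum_{J\subseteq I}\omega(J,u)Q_J(u)Q_{I\setminus J}(v)\ =\ Q_I(u+v). \tag{9}$$

Proof. See the appendix. The equality is a convolution identity of the classical Abel–Hurwitz kind. □

Put $h(n)=T(n)/n!$ and $g(n)=\max\{1,h(n)\}$, so that $D(n)=n!\,g(n)$. For integers $s,t\ge1$ and $\ell=s+t-1$, put

$$\eta(s,t)=\frac{\tau(s,t)}{\ell!},\qquad 
\kappa(s,t)=\begin{cases}1&\text{if } s\le2,\\ \ell/(t-1)&\text{if } s\ge4\text{ and }t\ge2,\\ \ell/t&\text{otherwise,}\end{cases} \tag{10}$$

and let $\hat\eta=\kappa\eta$.

**Lemma 4** *(i) $D(n_1)D(n_2)\le D(n_1+n_2)$ for $n_1,n_2\ge1$.*

*(ii) Let $(s_1,t_1),\dots,(s_k,t_k)$ be pairs of positive integers with $t_1\ge t_j$ for all $j$, and let $n=\sum_j(s_j+t_j-1)$. Then*

$$\eta(s_1,t_1)\prod_{j=2}^k\hat\eta(s_j,t_j)\le g(n). \tag{11}$$

Proof. See the appendix. □

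We can now prove the main result.

**Theorem 1 (Redundancy Theorem)** *Let $m,n\ge1$.*

*(i) If the minimal networks realizing $f$ have $n$ hidden neurons, then $M(f)$ has at most $2^{2n}n!\,D(n)$ connected components. In particular, a finite $M(f)$ consists of at most $D(n)$ equivalence classes.*

*(ii) There is a function whose minimal networks have $n$ hidden neurons and form exactly $D(n)$ equivalence classes.*

Proof. (i) By Proposition 2 and Lemma 4(i), it suffices to prove $N_w\le D(n_w)$ for each direction. We may assume that $X$ and $Y$ are nonempty, and we write $n$ for $n_w=|V|-k$.

Multiply each factor $\tau(B)$ in eqn (7) by the left side of eqn (8) with $U=B$. This gives

$$N_w=\sum_\rho E(\rho)K(\rho),\qquad 
K(\rho)=\sum_{\substack{\pi\in\mathcal P\\ \rho\text{ refines }\pi}}\ \prod_{B\in\pi}\frac{\tau(B)}{(|B|-|\rho_B|)!}. \tag{12}$$

Here $\rho$ runs over the zero-sum partitions of $V$, and $\rho_B$ is the set of blocks of $\rho$ contained in $B$. We will show that

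$$K(\rho)\le\frac{D(n)}{(|V|-|\rho|)!}. \tag{13}$$

Eqn (8) with $U=V$ then gives $N_w\le D(n)$.

Fix $\rho$. We may assume that it refines some member of $\mathcal P$. Since eqn (13) is symmetric in $X$ and $Y$, we may also assume that $\rho$ has at least as many blocks contained in $X$ as in $Y$. Let $I$ be the family of its blocks contained in $X$, and call the other blocks *anchors*.

There are exactly $k$ anchors. Indeed, attach a different member of $I$ to each pure anchor, and attach the remaining members to arbitrary anchors. This produces a zero-sum partition with one mixed block per anchor, so there are at most $k$ anchors. On the other hand, if $\rho$ refines $\pi\in\mathcal P$, each of the $k$ blocks of $\pi$ meets $Y$ and so contains an anchor. It follows also that each of these blocks contains exactly one anchor.

Number the anchors $A_1,\dots,A_k$ so that $t_j=|A_j\cap Y|$ is largest for $j=1$. Put $u_j=|A_j|-1\ge1$. A partition $\pi$ in eqn (12) is specified by a decomposition $I=J_1\sqcup\dots\sqcup J_k$ in which $J_j$ is nonempty whenever $A_j$ is pure. Its block $B_j$ is the union of $A_j$ and the members of $J_j$.

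Let $(s_j,t_j)$ be the type of $B_j$, and put $\ell_j=|B_j|-1=u_j+\|J_j\|$. Then $\sum_j\ell_j=n$, and

$$\frac{\tau(B_j)}{(|B_j|-|\rho_{B_j}|)!}=\frac{\tau(s_j,t_j)}{(\ell_j-|J_j|)!}=\eta(s_j,t_j)\,Q_{J_j}(u_j). \tag{14}$$

For $j\ge2$, let $\omega_j=\omega(J_j,u_j)$ if $A_j$ is mixed, and $\omega_j=\omega'(J_j,u_j)$ if $A_j$ is pure. We claim that $\kappa(s_j,t_j)\,\omega_j\ge1$. There are three cases.

1. $A_j$ is mixed and $J_j$ is empty, or $A_j$ is pure and $|J_j|=1$. Then $\omega_j=1$, while $\kappa\ge1$ always holds.
2. $A_j$ is mixed and $J_j$ is nonempty. Each member of $I$ has at least two points, so $s_j\ge3$ and $\kappa\ge\ell_j/t_j$. Also $u_j\ge t_j$, so $\omega_j\ge t_j/\ell_j$.
3. $A_j$ is pure and $|J_j|\ge2$. Then $s_j\ge4$, $t_j\ge2$ and $\omega_j=(t_j-1)/\ell_j=1/\kappa$.

Hence $\eta(s_j,t_j)\le\hat\eta(s_j,t_j)\,\omega_j$ for $j\ge2$. Eqns (11) and (14) now give

$$K(\rho)\le g(n)\sum_{J_1\sqcup\dots\sqcup J_k=I}Q_{J_1}(u_1)\prod_{j=2}^k\omega_j\,Q_{J_j}(u_j). \tag{15}$$

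Apply Lemma 3 to the sum over $J_1$ and $J_2$ with their union fixed, taking $u=u_2$ and $v=u_1$. Then absorb $J_3,\dots,J_k$ in the same way. Since $u_1+\dots+u_k+\|I\|=n$, we obtain

$$K(\rho)\le g(n)\,Q_I(u_1+\dots+u_k)=\frac{g(n)\,n!}{(n-|I|)!}.$$

Finally, $|\rho|=k+|I|$, so $n-|I|=|V|-|\rho|$. This proves eqn (13).

(ii) First take

$$\mu(z)=\sum_{j=1}^n\sigma(z_1+j+ij).$$

Then $X$ has $n$ points of charge $1$, and $Y$ has $n$ points of charge $-1$. The optimal partitions are the $n!$ pairings of $X$ with $Y$. By Propositions 1 and 2, the minimal networks have $n$ hidden neurons and form $n!$ classes.

Next, with $p,q$ as in eqn (3) and $z_1=x+iy$, take

$$\mu(z)=\sum_{a=1}^p\tanh(x+a)-i\sum_{b=1}^{q-1}\tanh(y+b)+in\tanh(y+q).$$

Here $V$ has $n$ points of charge $1$ and one point of charge $-n$. The total charge is zero, so the construction of Proposition 1 realizes $\mu$. The only zero-sum set is $V$ itself. Thus the minimal networks have $n$ hidden neurons and form $\tau(p,q)=T(n)$ classes.

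One of these two functions attains $D(n)$. □

(Remark) The inequality $N_w\le D(n_w)$ can be stated without networks. Prescribe nonzero complex row sums and column sums with equal totals. If the sparsest matrices with these sums have $n$ nonzero entries, then there are at most $D(n)$ of them, and this is sharp.

We next return to the networks treated in ref. 2, namely the irreducible networks with no two nearly rotation-equivalent neurons. In normal form, these are the networks in which $c_1,\dots,c_n$ are nonzero and any two neurons of the same direction differ both in $a_j$ and in $b_j$.

**Corollary 1** *Take such a network in normal form. Group its neurons by the value of $(w_j,c_j)$, and let $d_1,\dots,d_r$ be the sizes of the groups. Then the network is minimal, and $M(f)$ consists of exactly $d_1!\cdots d_r!$ classes, all of the same kind.*

Proof. In each direction the graph is a matching. The optimal partitions are therefore the pairings of $X$ with $Y$ in which $a_j$ is paired with some $b_{j'}$ such that $c_j=c_{j'}$. Now apply Propositions 1 and 2. □

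(Remark) Thus the uniqueness asserted in Theorem 1 of ref. 2 holds precisely when the pairs $(w_j,c_j)$ are distinct. The proof there relies on its Proposition 2, which transfers the constraint from neurons of one network to neurons of two different networks. That transfer fails for the net inputs $z$ and $z+i$ in eqn (2).

Since $\tau(s,t)=1$ exactly when $s=1$ or $t=1$, Proposition 2 also gives the criterion for uniqueness in general.

**Corollary 2** *The minimal network realizing $f$ is unique up to $W_{m,n}$ if and only if each direction has exactly one optimal partition, and every block of that partition has type $(1,t)$ or $(s,1)$.*

## 4. Conclusions

The largest number of connected components of the set of minimal networks with $n$ hidden neurons and a common function is $2^{2n}n!\max\{n!,T(n)\}$. Two mechanisms compete for this maximum. Neurons with equal weights can trade the imaginary parts of their thresholds, which gives $n!$ classes. Nearly rotation-equivalent neurons can be rearranged along spanning trees, which gives $T(n)$ classes.

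By Corollary 1, the networks admitted in ref. 2 never give more than $n!$ classes. From nine hidden neurons on, the largest finite redundancy therefore occurs only among the networks excluded there.

The bound concerns minimal networks only. Minimality was used to show that each block contains exactly one anchor, and the count for networks with spare neurons is left open.

## Appendix

**Proof of Lemma 2:**

Apply to the charges an $\mathbf R$-linear map $\mathbf C\to\mathbf R$ which vanishes on none of the finitely many nonzero subset sums. The zero-sum sets do not change, so we may assume that the charges are real.

A *hill* is a nonempty word of distinct points of $V$ whose total charge is zero and whose nonempty proper prefixes have positive charge. A hill is *prime* if no proper consecutive subword is a hill. Let $E(B)$ be the number of prime hills with letter set $B$. Such words were used by Lu and Song [12], under the name of positive tree permutations, to prove a formula of Kochetkov [13].

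Place $d=|U|$ numbered seats on an oriented circle. A *seating* is a bijection from the seats to $U$. A *code* is a set of prime hills whose letter sets partition $U$, together with an assignment of distinct starting seats to these hills. There are $d!$ seatings and $\sum_\rho E(\rho)\,d!/(d-|\rho|)!$ codes. It suffices to give a bijection between them.

Say that a seating *fits* a code if the hills of the code can be removed one after another in the following way. At its turn, each hill fills consecutive remaining seats, beginning at its starting seat, and those seats are then deleted. A hill of the code that fills such seats from the outset may always be removed first, since this does not separate the letters of any other hill. We show by induction on $d$, the case $d=0$ being trivial, that fitting is a bijection.

*Every seating fits exactly one code.* Two distinct prime hills that each fill consecutive seats cannot overlap. Otherwise one of them, $H'$, starts within the other, $H$. If they start together, the shorter is a proper prefix of the longer with charge zero, which is impossible. If $H'$ starts later, the part of $H$ from that seat onward has negative charge. Then $H'$ must end inside $H$, contradicting that $H$ is prime.

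Given a seating, start just after a minimum of the partial sums of the charges, and stop when the sum first returns to that value. This gives a hill, and a shortest hill inside it is a prime hill $H$. In any code that the seating fits, the first removed hill that meets $H$ must be $H$ itself, by the preceding paragraph. Remove $H$ first and apply the induction hypothesis.

*Every code is fitted by exactly one seating.* The gaps from each starting seat to the next sum to $d$, as do the lengths of the hills. So there is a hill $H$, of length $b$, such that none of the $b-1$ seats after its starting seat is a starting seat. Consider these $b$ seats in any fitting seating. The first removed hill that uses one of them must be $H$, because any other hill would have to pass through the starting seat of $H$. Hence $H$ fills exactly these seats. Place it there, remove it first, and apply the induction hypothesis. □

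**Proof of Lemma 3:**

Take new disjoint sets $Z$ and $Z'$ of sizes $u$ and $v$. Then $Q_I(u+v)$ counts the injections

$$\phi:I\to Z\cup Z'\cup\bigcup_{S\in I}S.$$

Draw an arrow from each $S\in I$ to the set containing $\phi(S)$. Let $J$ be the family of members from which the arrows lead to $Z$.

For a given $J$, the restriction of $\phi$ to $I\setminus J$ is an arbitrary injection into $Z'\cup\bigcup_{S\in I\setminus J}S$. There are $Q_{I\setminus J}(v)$ of these. The restriction to $J$ is an injection into $Z\cup\bigcup_{S\in J}S$ whose arrows form no cycle, where a loop counts as a cycle. We show that there are $\omega(J,u)Q_J(u)$ of these.

This is clear for $j=|J|\le1$. For $j\ge2$, put $L=u+\|J\|$, so that the claimed number is $u(L-1)_{j-1}$. Fix $S\in J$ and choose $\phi(S)$ outside $S$. Delete this point and merge $S$ into the set that contained it. What remains is the same problem with $j-1$ members and $L-1$ points. Distinguishing whether $\phi(S)$ lies in $Z$, we obtain by induction

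$$\big[u(u-1+|S|)+(L-u-|S|)u\big](L-2)_{j-2}=u(L-1)_{j-1}.$$

This proves the equality in eqn (9).

Replacing $\omega$ by $\omega'$ changes the sum by

$$-Q_I(v)+\sum_{S\in I}|S|\,Q_{I\setminus\{S\}}(v).$$

This is negative if $I$ is empty. Otherwise the last sum is at most $\|I\|\,(v+\|I\|-1)_{|I|-1}\le Q_I(v)$, which proves the inequality. □

**Proof of Lemma 4:**

For fixed $s+t$, the function $(t-1)\log s+(s-1)\log t$ is concave in $s$ on the range $s,t\ge1$, and symmetric in $s$ and $t$. Hence

$$\eta(s,t)\le h(s+t-1). \tag{16}$$

The first values are as follows, with $h$ rounded to three decimals.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $T(n)$ | 1 | 1 | 4 | 12 | 81 | 432 | 4096 | 32000 | 390625 | 4050000 | 60466176 |
| $h(n)$ | 1 | 0.5 | 0.667 | 0.5 | 0.675 | 0.6 | 0.813 | 0.794 | 1.076 | 1.116 | 1.515 |

Put $r(n)=h(n+1)/h(n)$. For $\nu\ge1$,

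$$r(2\nu-1)=\frac12\Big(1+\frac1\nu\Big)^{\nu-1},\qquad r(2\nu)=\frac{\nu+1}{2\nu+1}\Big(1+\frac1\nu\Big)^{\nu}.$$

The logarithmic derivatives of these expressions are

$$\log\Big(1+\frac1\nu\Big)-\frac{\nu-1}{\nu(\nu+1)}\quad\text{and}\quad\log\Big(1+\frac1\nu\Big)-\frac2{2\nu+1}.$$

Both are positive, since $\log(1+1/\nu)>2/(2\nu+1)>1/(\nu+1)$. Thus $r(n+2)\ge r(n)$. Together with the table, this shows that $r(n)\ge1/2$ for all $n$ and $r(n)>1$ for $n\ge8$. Therefore $g$ is nondecreasing, with $g(n)=1$ for $n\le8$ and $g(n)=h(n)>1$ for $n\ge9$.

Let $\lambda(\ell)=\max\{\tfrac73h(\ell),\,3h(\ell-1)\}$. We claim that

$$h(d)\,\lambda(\ell)\le h(d+\ell)\qquad(d\ge4,\ \ell\ge5). \tag{17}$$

Since $r(n+2)\ge r(n)$, neither of the quotients

$$\frac{h(d+\ell)}{h(d)h(\ell)},\qquad\frac{h(d+\ell)}{h(d)h(\ell-1)}$$

decreases when $d$ or $\ell$ is increased by $2$. So it suffices to check $(d,\ell)=(4,5),(5,5),(4,6),(5,6)$. At these points the first quotient exceeds $3.1,\ 2.4,\ 3.7,\ 3.7$, respectively, and the second exceeds $4.2,\ 3.2,\ 3.2,\ 3.2$. This proves eqn (17).

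(i) We have $g(n_1)g(n_2)\le g(n_1+n_2)$, by monotonicity if one of $n_1,n_2$ is at most $8$, and by eqn (17) otherwise. Also $n_1!\,n_2!\le(n_1+n_2)!$.

(ii) We first locate the pairs with $\hat\eta(s,t)>1$. For $t=1$, we have $\hat\eta\le1/(s-1)!\le1$. For $t=2$, the values at $s=1,2,3$ are $1/2,\ 2/3,\ 1$, and the value at $s\ge4$ is $2^{s-1}/(s-1)!$. The only one of these exceeding $1$ is $\hat\eta(4,2)=4/3$. For $t\ge3$ and $\ell\le4$, we have $s\le2$, so $\hat\eta\le h(\ell)\le1$.

Thus $\hat\eta(s,t)>1$ requires $t\ge2$ and $\ell\ge5$. In that range,

$$\hat\eta(s,t)\le\lambda(\ell). \tag{18}$$

Indeed, if $s\le3$ then $t\ge3$ and $\kappa\le5/3$. If $4\le s\le t$ then $\kappa\le(2t-1)/(t-1)\le7/3$. In both cases eqn (16) gives eqn (18). In the remaining case, $s\ge4$ and $s>t$, so

$$\hat\eta(s,t)=\frac t{t-1}\Big(\frac s{s-1}\Big)^{t-1}\eta(s-1,t)\le\frac t{t-1}\Big(1+\frac1t\Big)^{t-1}h(\ell-1).$$

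The coefficient of $h(\ell-1)$ is $3$ for $t=2$, is $8/3$ for $t=3$, and is less than $16e/15<3$ for $t\ge4$. This proves eqn (18).

Now put $\ell_j=s_j+t_j-1$. Since $g$ is nondecreasing, we may discard from eqn (11) every index $j\ge2$ with $\hat\eta(s_j,t_j)\le1$, and redefine $k$ and $n$ accordingly. If then $k=1$ or $\ell_1\ge4$, eqns (16)–(18) bound the product by $h(n)$. Otherwise $k\ge2$, $t_1\ge2$ and $\ell_1\le3$, and two cases remain.

1. Case of $t_1=3$. Then $s_1=1$ and $\eta(s_1,t_1)=1/6$. Since $r\ge1/2$, we have $\lambda(\ell_2)/6\le h(\ell_2)$. Eqns (17) and (18) bound the product by $h(n-3)\le g(n)$.

2. Case of $t_1=2$. Then $\eta(s_1,t_1)\le2/3$, every other pair is $(4,2)$, and $n\ge5k-3$. For $k=2$, the product is at most $8/9\le g(n)$. For $k\ge3$, its first three factors give at most $32/27<h(11)$. Eqns (17) and (18) then bound the product by $h(5k-4)\le g(n)$. □
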